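# Random Tolls Make Best Responses Easy but Wardrop Equilibria Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted selfish routing, each player takes a fastest path among those whose total toll fits a budget. The usual explanation for the difficulty of this game is that a best response is a knapsack problem. That explanation covers only the worst case, since exact best responses take expected polynomial time when the tolls are random. We prove that equilibria nevertheless stay hard. With independent uniform tolls, affine costs and a network of constant pathwidth, computing an equilibrium is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, accuracy $\epsilon$ requires time $(1/\epsilon)^{\Omega(1)}$, so random tolls do not remove the polynomial dependence on $1/\epsilon$. We then analyze a single population on a toll highway with a parallel free road. There, the equilibrium loads are easy to find to exponential accuracy, and a strategy profile can be found in polynomial time for $\epsilon=n^{-\Omega(\log n)}$. However, finding a profile for $\epsilon=2^{-n^{\alpha}}$ is as hard as worst-case lattice problems. All these results come from one effect: congestion copies the tolls into the travel times with exponentially small error.

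## 1 Introduction

Algorithms for congestion games with exponentially many strategies usually work through best responses. Nakamura, Sakaue, and Yasuda (2020) considered games in which a best response is NP-hard, and their first example was budgeted selfish routing. They compile the strategy set into a zero-suppressed binary decision diagram (ZDD) and run a Frank–Wolfe algorithm on it. The algorithm needs $O(\mathrm{poly}(n)/\epsilon)$ iterations in general and $O(\mathrm{poly}(n)\log\epsilon^{-1})$ under further assumptions. The ZDD may be exponentially large, and the hardness of knapsack is the reason for accepting this.

Is such hardness present for typical tolls? Small integer tolls can be handled by dynamic programming, so the question concerns tolls of high precision. For best responses the answer is no. If the tolls are random, then for any fixed edge costs a best response can be found exactly in expected polynomial time (Beier, Röglin, and Vöcking 2007). In the worst-case model, efficient linear optimization implies efficient convex optimization (Grötschel, Lovász, and Schrijver 1988). One might therefore expect equilibria to be computable in time $\mathrm{poly}(n,\log\epsilon^{-1})$ for random tolls. We refute this expectation in two settings.

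**General Networks.** An adversary fixes the network, the cost functions, the populations and their budgets. Each toll road then receives an independent uniform toll.

**Toll Corridors.** A single population crosses a series of sections, each consisting of a toll road and a parallel free road. The tolls are uniform, and the cost coefficients and the budget may be random too.

### 1.1 Our Contribution

The analysis of best responses requires the edge costs to be independent of the tolls. We show that an equilibrium destroys this independence. When there are many random tolls, a hard budget acts like a linear price, up to an exponentially small error. Players then spread out until differences in travel time are proportional to differences in toll, and a best response becomes a subset-sum problem. This yields the following results.

- On general networks of constant pathwidth, computing an equilibrium with random tolls is NP-hard under randomized reductions. Under the randomized exponential time hypothesis (ETH), it takes time $(1/\epsilon)^{\Omega(1)}$ (Theorem 2). This matches the upper bound for worst-case tolls, up to the constant in the exponent.
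- On corridors, an explicit formula gives the equilibrium loads within $2^{-\Omega(n)}$. A polynomial-time algorithm, which uses no best responses, finds an $n^{-\Omega(\log n)}$-approximate equilibrium (Theorem 1).
- The accuracy attainable in polynomial time on corridors equals that attainable for random subset sum, up to polynomial changes of size (Theorem 3). Reaching $2^{-n^\alpha}$ for any $\alpha>0$ would solve worst-case lattice problems (Theorem 4).

The NP-hardness reduction cannot choose any toll, so it makes the equilibrium build the hard instance. One population copies the random tolls into travel times. Smaller populations use these times to select subsets of toll roads with prescribed sums. A last population is steered onto those subsets and faces a worst-case knapsack problem.

### 1.2 Related Work

Routing with path constraints was studied by Jahn et al. (2005). Without budgets, an equilibrium for affine costs is a quadratic multicommodity flow, which can be computed in strongly polynomial time (Cui, Li, and Miao 2026). Population-specific costs make the problem PPAD-hard (Klimm and Warode 2018). Our games have common costs and a convex potential.

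Beier and Vöcking (2004) solved random knapsack problems in expected polynomial time. They later showed that a binary linear optimization problem has polynomial smoothed complexity exactly when it has a randomized pseudo-polynomial algorithm (Beier and Vöcking 2006). Our results show that this principle fails for convex optimization over mixtures of the same solutions. For atomic congestion games without budgets, perturbation does help in finding approximate equilibria (Giannakopoulos 2023). We know of no earlier hardness result for Wardrop equilibria with random tolls.

We borrow several tools. Lueker (1998) proved that random subset sums are exponentially dense. Pensia et al. (2020) used this fact to imitate prescribed weights in a random neural network, and we use it to imitate prescribed tolls. Our algorithm uses differencing with resampling (Karmarkar and Karp 1982) and systematic sampling (Madow 1949). The closest precedent for Theorem 4 is due to Vafa and Vaikuntanathan (2025), who based the hardness of random number partitioning on worst-case lattice problems. The new part of Theorem 4 is that every accurate equilibrium must solve a problem of this kind.

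## 2 Background

### 2.1 Problem Settings

We are given a directed graph with edge set $[n]$ and costs $c_e(\theta)=a_e\theta+b_e$, where $a_e,b_e\ge0$. Some edges are toll roads with toll $w_e$, and the others have $w_e=0$. We write $w(S)=\sum_{e\in S}w_e$. Each population has an origin, a destination, a mass and a budget. Its *feasible* paths are the origin–destination paths whose toll is at most its budget. We do not normalize the total mass, since rescaling masses and slopes inversely leaves the game unchanged.

A strategy profile lists the feasible paths that each population uses, with their masses. It induces edge loads $y$ and edge costs $c(y)$. It is an *$\epsilon$-equilibrium* if every used path costs at most $\epsilon$ more than every feasible path of the same population. Up to a factor of two in $\epsilon$, this is the notion of Nakamura, Sakaue, and Yasuda (2020).

**Random Tolls.** All data other than the tolls are rational and are fixed first. The toll roads then receive independent tolls, uniform on $[0,1]$. Algorithms may be randomized, and they read binary digits of the tolls on demand. All asymptotic statements concern sufficiently large instances.

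**Priced Flows.** Consider one population of unit mass with budget $W$, and a family of its origin–destination paths, feasible or not. We call a mixture $x$ of these paths *priced at* $\lambda\ge0$ if $\langle w,x\rangle=W$ and $x$ minimizes $\langle c(x)+\lambda w,\cdot\rangle$ over all such mixtures. Every mixture $y$ then satisfies

$$\langle c(x),y-x\rangle\ge\lambda\,(W-\langle w,y\rangle),\tag{1}$$

with equality if $y$ is also a minimizer. Adding $\langle c(y)-c(x),y-x\rangle=\sum_e a_e(y_e-x_e)^2$ gives

$$\sum_e a_e(y_e-x_e)^2+\lambda\,(W-\langle w,y\rangle)\le\langle c(y),y-x\rangle.\tag{2}$$

A priced flow respects the budget only on average.

### 2.2 What Is Easy

Fix a family of subsets of the toll roads and a ranking of that family, both independent of $w$. The expected number of sets that are Pareto optimal for rank and toll is $O(n^2)$. Consequently, for fixed edge costs, best responses for all budgets can be listed in expected polynomial time (Beier, Röglin, and Vöcking 2007).

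Time $\mathrm{poly}(n,1/\epsilon)$ suffices for an $\epsilon$-equilibrium with arbitrary rational tolls, provided that every mass is at least $\epsilon$ and that the input length, the coefficients and the total mass are polynomially bounded. Solve the game restricted to the paths found so far, which is a convex quadratic program. Then compute best responses within $\epsilon/2$ by the approximation scheme of Hassin (1992). If none saves more than $\epsilon/2$, stop. Otherwise, add such a path. This lowers the potential $\sum_e\int_0^{y_e}c_e$ by at least $\epsilon^2/\mathrm{poly}(n)$.

### 2.3 Subset Sums and Lattices

We use two published results.

**Fact 1** (Lueker 1998). *There is $c_0>0$ with the following property. If $X_1,\dots,X_m$ are independent and uniform on $[-1,1]$, then with probability at least $1-2^{-c_0m}$, every point of $[-1/2,1/2]$ is within $2^{-c_0m}$ of a subset sum.*

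In the short integer solution problem (SIS), we receive a uniform matrix $A\in\mathbb Z_q^{d\times m}$ and seek a nonzero $v\in\mathbb Z^m$ with $Av\equiv0\pmod q$ and $\|v\|_2\le\nu$. In the shortest independent vectors problem (SIVP), we seek $d$ linearly independent vectors of a $d$-dimensional lattice with the smallest maximum length.

**Fact 2** (Gentry, Peikert, and Vaikuntanathan 2008, building on Ajtai 1996). *Let $m,\nu,q$ be polynomially bounded in $d$, with $q$ prime and $q\ge\nu\cdot\omega(\sqrt{d\log d})$. Given an oracle that solves SIS with probability $1/\mathrm{poly}(d)$, one can approximate SIVP on every $d$-dimensional lattice within a factor $\nu\cdot\tilde O(\sqrt d)$ in randomized polynomial time.*

## 3 Budgets Act as Prices

We first show that random tolls can meet a budget almost exactly (Section 3.1). We then turn a priced flow into a mixture of feasible paths with almost the same loads (Section 3.2), and apply this to corridors (Section 3.3). Throughout, $\rho=1/80$.

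### 3.1 Complete Sets of Tolls

A set $G$ of toll roads is *$\eta$-complete* if $w(G)\ge8/\rho$ and, for every target

$$t\in\left[\tfrac{\rho}{4}\,w(G),\ \left(1-\tfrac{\rho}{4}\right)w(G)\right],$$

some subset of $G$ has toll in $[t-\eta,t]$.

Fix a scale $\tau\in(0,1]$. A *ladder of depth $J$* consists of two numbers in $[2^{-j-1}\tau,2^{-j}\tau]$ for each $j=0,\dots,J$. Each number must be given as $w(P)-w(Q)$, and all the sets $P,Q$ involved must be pairwise disjoint.

**Lemma 1.** *Let $G$ have $m$ independent tolls, uniform on $[0,\tau]$, and let $G_1$ consist of its first $\lfloor\rho m/20\rfloor$ elements. With probability $1-2^{-\Omega(m)}$, the following hold.*

*(a) $G$ is $2^{-\Omega(m)}$-complete.*

*(b) Given a ladder of depth $J$ in $G_1$, the subsets required for $2^{1-J}\tau$-completeness can be found in polynomial time.*

*Proof.* By Hoeffding's inequality, we may assume $w(G)\ge\tau m/3$. Then $w(G)\ge8/\rho$ and $\rho w(G)/4\ge w(G_1)+2\tau$.

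Suppose that $I\subseteq[-\tau,w(G_1)+\tau]$ is a closed interval of length $\tau$, each point of which is within $\eta/2\le\tau$ of a subset sum of $G_1$. For any target $t$, the interval $t-\eta/2-I$ lies in $[0,w(G\setminus G_1)]$. It contains a prefix sum of $G\setminus G_1$, because consecutive prefix sums differ by at most $\tau$. Adding a suitable subset of $G_1$ to this prefix gives a toll in $[t-\eta,t]$. It remains to find $I$.

For (a), attach independent random signs to the tolls of $G_1$, and let $Q$ be the negative set. The signed sum over $S\subseteq G_1$ equals $w(S\triangle Q)-w(Q)$. By Fact 1, we can take $I=w(Q)+[-\tau/2,\tau/2]$.

For (b), approximate a number in $[0,\tau]$ greedily. Go through the levels $j=0,\dots,J$ and subtract each ladder number that fits. If the remainder is at most $2^{1-j}\tau$ before level $j$, it is at most $2^{-j}\tau$ afterwards. Select $P$ for each subtracted number and $Q$ for each other number. This gives $I=\sum_Q w(Q)+[0,\tau]$ with error at most $2^{-J}\tau$. □

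**Lemma 2.** *In the setting of Lemma 1, a ladder of depth $\Omega(\log^2m)$ in $G_1$ can be found in polynomial time with probability $1-o(1)$.*

The proof is in the appendix.

### 3.2 Decomposition into Feasible Paths

Using a complete set to meet the budget distorts the loads on that set. We spread the distortion over several sets and then cancel it with a geometric series.

**Lemma 3.** *Let $w,x\in[0,1]^N$ and $0<\eta\le1/2$. Suppose that there are $320$ disjoint $\eta$-complete sets on which $\rho\le x_i\le1-\rho$. Then there is a random vector $z\in\{0,1\}^N$ such that*

$$\langle w,x\rangle-\eta\le\langle w,z\rangle\le\langle w,x\rangle\ \text{ always},\qquad\|\mathbb Ez-x\|_\infty\le\eta,$$

*and $z_i=0$ whenever $x_i=0$. Its distribution has $O(N\log\eta^{-1})$ atoms. It can be computed in time polynomial in the input length and $\log\eta^{-1}$, given a routine that finds the subsets promised by completeness.*

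*Proof.* Let $T=\langle w,x\rangle$, and let $H$ be the union of the complete sets. Call $x'$ *admissible* if $x'-x$ is supported on $H$, $\|x'-x\|_\infty\le\rho/2$ and $|\langle w,x'\rangle-T|\le1$.

We round an admissible $x'$ as follows. Choose one of the complete sets, $G$, uniformly at random. Order the coordinates outside $G$ by decreasing toll, and let $P_j$ be the partial sums of $x'$ in this order. For $U$ uniform on $[0,1)$, set

$$z_j=\lfloor U+P_j\rfloor-\lfloor U+P_{j-1}\rfloor.$$

There are at most $N+1$ outcomes, and $\mathbb Ez_j=x'_j$. Every partial sum of $z-x'$ lies in $(-1,1)$, so summation by parts gives $|\sum_{i\notin G}w_i(z_i-x'_i)|\le1$.

The residual $t=T-\sum_{i\notin G}w_iz_i$ is therefore within $2\le\rho w(G)/4$ of $\sum_{i\in G}w_ix'_i$. The latter lies between $\frac\rho2w(G)$ and $(1-\frac\rho2)w(G)$. By completeness, we can fill in $z$ on $G$ so that $\langle w,z\rangle\in[T-\eta,T]$. Let $\Pi(x')$ be the mean of $z$. The difference $\Pi(x')-x'$ is supported on $H$, and its entries have absolute value at most $1/320=\rho/4$.

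Put $J=\lfloor\log_2\eta^{-1}\rfloor$ and $d_0=0$. For $0\le j<J$, define

$$x^{(j)}=x+2d_j,\qquad d_{j+1}=x^{(j)}-\Pi(x^{(j)}).$$

By induction, $d_j$ is supported on $H$, $\|d_j\|_\infty\le\rho/4$ and $0\le\langle w,d_j\rangle\le(2^j-1)\eta$. Hence every $x^{(j)}$ is admissible. Since $\Pi(x^{(j)})-x=2d_j-d_{j+1}$, we have

$$\sum_{j<J}2^{-j-1}\bigl(\Pi(x^{(j)})-x\bigr)=-2^{-J}d_J.$$

Mix the $J$ roundings with weights proportional to $2^{-j-1}$. The mean differs from $x$ by at most $2^{1-J}\rho/4\le\eta$ in each coordinate. A coordinate with $x_i=0$ lies outside $H$ and is always rounded to zero. □

### 3.3 Approximate Wardrop Equilibrium on Corridors

A *corridor* has $N$ sections in series, so $n=2N$, and one population of unit mass with budget $W$. Section $i$ has a toll road of cost $a_i\theta+b_i$ and a parallel free road of cost $a'_i\theta+b'_i$. We identify a flow with its vector of toll-road loads, and define

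$$x_i(\lambda)=\max\left\{0,\ \frac{a'_i+b'_i-b_i-\lambda w_i}{a_i+a'_i}\right\}.$$

For a constant $\beta>0$, the corridor is *$\beta$-regular* if all slopes lie in $[1,10]$, all intercepts lie in $[1,3/2]$, and

$$\beta N\le W\le\tfrac12\textstyle\sum_ix_i(0)-\beta N.$$

Here $\frac12\sum_ix_i(0)$ is the expected toll paid in the absence of a budget. The last condition thus says that the budget is binding and not negligible.

**Theorem 1.** *For every $\beta>0$ there is $c>0$ such that the following hold on every $\beta$-regular corridor.*

*(a) With probability at least $1-2^{-cN}$, there is $\lambda\in[\beta,11/\beta]$ such that $x=x(\lambda)$ satisfies $\langle w,x\rangle=W$, and the load $y$ of every $\epsilon$-equilibrium, for every $\epsilon\ge0$, satisfies*

$$2\|y-x\|_2^2+\beta\,(W-\langle w,y\rangle)\le\epsilon+2^{-cN}.\tag{3}$$

*(b) A polynomial-time algorithm finds an $N^{-c\log N}$-equilibrium with probability $1-o(1)$.*

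*Proof.* The function $T(\lambda)=\langle w,x(\lambda)\rangle$ is piecewise linear, nonincreasing and $N/2$-Lipschitz. With probability $1-2^{-\Omega(N)}$, we have $T(0)\ge W+\beta N/2$. Also $T(\lambda)\le11N/\lambda$, since $x_i(\lambda)>0$ requires $\lambda w_i<11$. Hence $T(\lambda)=W$ for some $\lambda\in[\beta,11/\beta]$.

The flow $x=x(\lambda)$ is priced at $\lambda$. Indeed, under the costs $c(x)+\lambda w$, the two roads of a section tie if $x_i>0$, and the free road is no more expensive if $x_i=0$.

Let $\tau=\beta/44$. If $w_i\le\tau$, then $\lambda w_i\le1/4$ and $x_i\in[\rho,1-\rho]$. With probability $1-2^{-\Omega(N)}$, at least $\tau N/2$ indices have $w_i\le\tau$. Conditioned on this index set, their tolls are independent and uniform on $[0,\tau]$. Split them into $320$ groups of linear size.

For (a), Lemmas 1(a) and 3 give a mixture $\bar x$ of feasible paths with $\|\bar x-x\|_\infty\le\eta=2^{-\Omega(N)}$. The equilibrium condition gives $\langle c(y),y-\bar x\rangle\le\epsilon$. The two roads of a section differ in cost by at most $11$, so $\langle c(y),y-x\rangle\le\epsilon+11N\eta$. Now (2) gives (3).

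For (b), compute $\lambda$ and apply Lemmas 2, 1(b) and 3 with $\eta=N^{-\Omega(\log N)}$. Output the resulting distribution. Each used path is feasible, has toll at least $W-\eta$, and attains equality in (1). Under $c(x)$, it therefore costs at most $\lambda\eta$ more than any feasible path. Passing from $x$ to the actual loads changes each path cost by at most $10N\eta$. The output is a $(\lambda+20N)\eta$-equilibrium. The appendix treats finite precision. □

Under the costs $c(x)$, all $2^{\Omega(N)}$ paths in the support of $x$ have cost equal to a constant minus $\lambda$ times their toll. All of them are Pareto optimal. This contrasts with the $O(n^2)$ bound for costs that are independent of the tolls.

## 4 Hardness

### 4.1 General Networks

**Theorem 2.** *Consider budgeted selfish routing with random tolls on networks of pathwidth at most $15$. Restrict the instances to polynomially bounded affine coefficients, total mass at most $2$, and population masses at least $\epsilon$. Consider algorithms that find an $\epsilon$-equilibrium with probability at least $1/\mathrm{poly}(n)$ on every such instance.*

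*(a) Unless $\mathrm{NP}=\mathrm{RP}$, none runs in polynomial time for $\epsilon=2^{-n^\alpha}$, for any fixed $\alpha>0$.*

*(b) Under randomized ETH, there is $\alpha_0>0$ such that none runs in time $\epsilon^{-\alpha_0}$ times a polynomial in the input length.*

*Proof.* We reduce from Subset Sum. Given positive integers $s_1,\dots,s_k,s\le2^B$, we seek $I\subseteq[k]$ that maximizes $s(I)=\sum_{i\in I}s_i$ subject to $s(I)\le s$. For a large integer constant $C$, set

$$m=C(k+B),\qquad M=320Cm,\qquad R=4km,$$

$$\delta=2^{-m},\qquad\mu=\delta^5,\qquad\epsilon=\delta^6,\qquad\gamma=\frac{\mu}{4k}.$$

**The Network.** A *chain* has vertices $u_0,\dots,u_m$ and $v_0,\dots,v_m$, together with $m$ cells. Cell $j$ has two *options* $t\in\{0,1\}$. Option $t$ consists of a path on four new vertices,

$$p^t\xrightarrow{\ e^t\ }q^t\xrightarrow{\ g^t\ }r^t\xrightarrow{\ h^t\ }o^t,$$

and the connecting edges

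$$o^t\to p^{1-t},\qquad v_j\to p^t,\qquad o^t\to v_{j-1},\qquad u_{j-1}\to r^t,\qquad q^t\to u_j.$$

The only toll road of the cell is $e^1$.

Create a chain $(i,\sigma)$ for each $i\in[k]$ and $\sigma\in\{0,1\}$, so that there are $R$ options in total. Add junctions $f_0,\dots,f_k$. For both chains with index $i$, add the edges $f_{i-1}\to u_0$ and $u_m\to f_i$.

Finally, add a corridor of $M$ sections from a source to a hub, and add a sink. For every option, add the edges $\text{hub}\to p^t$ and $r^t\to\text{sink}$.

The network has $O(m^2)$ edges. A path decomposition scans the corridor and then the cells. It keeps the hub, the sink, two junctions and the twelve vertices of the current cell, so its width is at most $15$.

**Costs and Populations.** Corridor edges and $h$-edges have slope $1$, and $g$-edges have slope $R$. All other slopes are zero. Every edge has intercept $L=M+4mR$, except that the edge $f_{i-1}\to u_0$ of chain $(i,0)$ has intercept $L+\gamma2^{-B}s_i$. The populations are as follows.

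| Population | Route | Mass | Budget |
|---|---|---|---|
| Reader | source to sink | $1$ | $M/5$ |
| Tuner of chain $(i,\sigma)$ | $v_m$ to $v_0$ | $\mu$ | $m/4+\sigma2^{-B}s_i$ |
| Follower | $f_0$ to $f_k$ | $\epsilon$ | $km/4+2^{-B}s$ |

Call a path *direct* if it has the fewest edges among all paths with its endpoints. Breadth-first search identifies the direct paths.

- The reader crosses the corridor and then takes $\text{hub},p^t,q^t,r^t,\text{sink}$ for one option.
- A tuner takes $v_j,p^t,q^t,r^t,o^t,v_{j-1}$ in each cell of its chain. It uses $e^t$, $g^t$ and $h^t$.
- The follower chooses one chain for each $i$, and takes $u_{j-1},r^{1-t},o^{1-t},p^t,q^t,u_j$ in each of its cells. It uses $h^{1-t}$ and $e^t$.

Tuners and the follower visit the cells in opposite orders, so switching to the other's connecting edges never shortens a path.

Every population has a direct path with zero toll. On a direct path, the cost in excess of $L$ per edge is less than $L-1$ in total. Hence an $\epsilon$-equilibrium uses only direct paths.

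**The Random Event.** With probability $1-2^{-\Omega(m)}$, all of the following hold.

1. The $m$ tolls of each chain sum to at least $m/3$ and form an $\eta$-complete set, where $k\eta<2^{-B}$.
2. In each chain, the tolls of any two distinct sets of toll roads differ by at least $\delta^2$.
3. The corridor tolls split into $320$ sets that are $\delta^5$-complete. Their sum and their sum of squares are within $M/1000$ of $M/2$ and $M/3$, respectively.

Items 1 and 3 follow from Lemma 1(a) and Hoeffding's inequality when $C$ is large. For item 2, a nonzero vector in $\{-1,0,1\}^m$ gives a signed sum in $(-\delta^2,\delta^2)$ with probability at most $2\delta^2$. The failure probability is thus at most $2(3/4)^m$ per chain.

Fix such tolls and any $\epsilon$-equilibrium.

**Step 1: The Reader Copies the Tolls.** Index the options by $\ell\in[R]$. Let $\omega_\ell$ be the toll of the $e$-edge of option $\ell$, and let $\bar\omega$ be the average of these $R$ numbers. Let $w_1,\dots,w_M$ be the corridor tolls. For $\lambda\in[0,1/2]$, define a reader flow $x$ with toll-road loads $x_i$ in the corridor and option loads $\pi_\ell$ by

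$$x_i=\frac{1-\lambda w_i}{2},\qquad\pi_\ell=\frac{\kappa-\lambda\omega_\ell}{R},\qquad\kappa=1+\lambda\bar\omega.$$

The $\pi_\ell$ are positive and sum to one. The average toll is

$$\tfrac12\textstyle\sum_iw_i-\tfrac\lambda2\sum_iw_i^2+\tilde\omega,\qquad\text{where }\ \tilde\omega=\sum_\ell\pi_\ell\omega_\ell\in[0,1].$$

By item 3, it exceeds $M/5$ at $\lambda=1/4$ and is below $M/5$ at $\lambda=1/2$. Fix $\lambda\in[1/4,1/2]$ at which it equals $M/5$. With the reader alone, all its direct paths have the same cost under $c(x)+\lambda w$. Thus $x$ is priced at $\lambda$.

We next approximate $x$ by feasible paths. For each option $\ell$, add $(\tilde\omega-\omega_\ell)/\sum_iw_i$ to every $x_i$. The resulting corridor flow lies in $[\rho,1-\rho]^M$ and has toll exactly $M/5-\omega_\ell$. Decompose it by Lemma 3 and append option $\ell$ to each path. Now mix these distributions with weights $\pi_\ell$. The shifts average to zero. We obtain a mixture $\bar x$ of feasible paths that is within $\delta^5$ of $x$ on each corridor edge and equals $x$ elsewhere.

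Let $y$ be the reader's own load in the equilibrium. The other populations add at most $R\mu$ to the cost of a direct reader path, so $\langle c(y),y-\bar x\rangle\le\epsilon+R\mu$. The two roads of a corridor section differ in cost by at most $1$. Therefore

$$\langle c(y),y-x\rangle\le\zeta:=\epsilon+R\mu+M\delta^5.$$

By (2), the reader's load $y_\ell$ on option $\ell$ satisfies $R(y_\ell-\pi_\ell)^2\le\zeta$. That is,

$$|Ry_\ell-(\kappa-\lambda\omega_\ell)|\le\sqrt{R\zeta}.\tag{4}$$

**Step 2: Each Tuner Uses a Single Path.** By (4), a direct tuner path $S$ costs

$$5mL+m\kappa-\lambda w(S),$$

up to an error of at most $\xi=m\bigl(\sqrt{R\zeta}+(R+2)\mu\bigr)\le\mathrm{poly}(m)\,\delta^{5/2}$. For large $m$, we have $2\xi+\epsilon<\delta^2/4\le\lambda\delta^2$. By item 2, the tuner uses only its feasible direct path of largest toll. By item 1, that toll is within $\eta$ of the tuner's budget.

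**Step 3: The Follower Solves Subset Sum.** Call a direct follower path *obedient* if, in every cell it visits, it uses the same $e$-edge as the tuner of that chain. The follower pairs $e^t$ with $h^{1-t}$. Hence a path is obedient exactly when it avoids all $h$-edges used by tuners.

For each $I\subseteq[k]$, there is one obedient path that uses chain $(i,1)$ for $i\in I$ and chain $(i,0)$ for $i\notin I$. By Step 2, its toll lies in

$$\left[\,km/4+2^{-B}s(I)-k\eta,\ \ km/4+2^{-B}s(I)\,\right].$$

Since $k\eta<2^{-B}$, this path is feasible exactly when $s(I)\le s$. Apart from the term $L$ per edge, which all direct paths share, its cost is

$$\gamma2^{-B}\bigl(s([k])-s(I)\bigr)+\vartheta_I,\qquad0\le\vartheta_I\le km\epsilon.$$

The obedient path for $I=\emptyset$ is feasible, and for it this quantity is at most $\mu/4+km\epsilon<\mu-\epsilon$. A direct path that is not obedient pays at least $\mu$. Thus every used follower path is obedient. Finally, $(km+1)\epsilon<\gamma2^{-B}$, so every used follower path encodes an optimal set $I$.

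**Consequences.** The reduction builds the game, samples toll digits as the algorithm requests them, and reads $I$ from the output. It accepts if $s(I)=s$. It never accepts a no-instance, and repetition amplifies its success probability on yes-instances.

For (a), add isolated edges until $n^\alpha\ge6m$. For (b), sparsification (Impagliazzo, Paturi, and Zane 2001) and the textbook reduction from 3-SAT show that, under randomized ETH, Subset Sum requires time $2^{\Omega(k+B)}$. Since $\epsilon^{-1}=2^{6C(k+B)}$, the claim follows. □

### 4.2 Toll Corridors

Theorem 2 uses many populations, small masses and precisely chosen budgets. We now show that hardness persists without any of these. By (3), with probability at least $1-2^{-cN}$, every $\epsilon$-equilibrium of a $\beta$-regular corridor uses a path $z\in\{0,1\}^N$ with

$$0\le W-\langle w,z\rangle\le(\epsilon+2^{-cN})/\beta.\tag{5}$$

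Call an accuracy $\eta(m)\ge2^{-m}$ *attainable* if there is a polynomial-time algorithm with the following property. For every target $t\in[m/8,m/8+1]$, given $m$ independent numbers uniform on $[0,1]$, it finds a subset sum within $\eta(m)$ of $t$ with probability at least $1/3$.

**Theorem 3.** *(a) Suppose that $\epsilon(N)$-equilibria of $\frac1{10}$-regular corridors can be found in polynomial time with probability at least $1/2$. Then $10(\epsilon(m)+2^{-cm})$ is attainable for some $c>0$.*

*(b) Suppose that $\eta(m)$ is attainable. Then $O(N\eta(m))$-equilibria of $\beta$-regular corridors can be found in polynomial time with probability $1-o(1)$, for some $m=\Theta(\sqrt N)$.*

*Proof.* For (a), use the given numbers as tolls. Set all slopes and intercepts to $1$, let $W=t$, and apply (5).

For (b), we may assume $\eta=\eta(m)\le1/32$, since every profile is an $O(N)$-equilibrium. We replace Lemma 2 in the proof of Theorem 1(b). Let $J=\lfloor\log_2(1/(8\eta))\rfloor\le m$. To obtain a ladder number at level $j\le J$, run the subset-sum algorithm on two fresh blocks of $m$ tolls divided by $\tau$, with targets $m/8+\frac342^{-j}$ and $m/8$. After a failure, retry with a fresh block. The difference of the two subset tolls lies in $[2^{-j-1}\tau,2^{-j}\tau]$. With probability $1-o(1)$, a total of $O(m)$ blocks suffices. These fit in $G_1$ if $m$ is a small constant multiple of $\sqrt N$. □

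Improving Theorem 1(b) to $N^{-\omega(\log N)}$ is thus equivalent to beating the Karmarkar–Karp accuracy for random subset sum. The next result limits how far such an improvement can go.

**Theorem 4.** *Fix $\beta>0$ and any procedure, deterministic or randomized, that outputs a $\beta$-regular corridor with $N$ sections in time $\mathrm{poly}(N)$. Suppose that an algorithm finds an $\epsilon$-equilibrium of this corridor with random tolls, with probability at least $1/\mathrm{poly}(N)$.*

*(a) If it runs in polynomial time for $\epsilon=2^{-N^\alpha}$ with $0<\alpha\le1$, then SIVP on every $d$-dimensional lattice can be approximated within a factor $\mathrm{poly}(d)$ in randomized polynomial time.*

*(b) If it runs in time $2^{o(N/\log N)}$ for $\epsilon=2^{-N}$, then SIVP can be approximated within a factor $\tilde O(d^2)$ in randomized time $2^{o(d)}$.*

*Proof.* Take $N=\lceil d^{2/\alpha}\rceil$ for (a), and $N=\lceil Cd\log d\rceil$ with a large constant $C$ for (b). Choose a prime $q\in[N^3,2N^3]$. In both cases, the right side of (5) is at most $q^{-d}$.

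Let $[A_1\mid A_2]$ be a uniform SIS matrix with $N+d$ columns, where $A_2$ is square. With probability at least $1/2$, $A_2$ is invertible. In that case $A=A_2^{-1}A_1$ is uniform, and we represent its entries in $\{0,\dots,q-1\}$. With independent $U_i$ uniform on $[0,1)$, put

$$\tilde w_i=\sum_{j=1}^dA_{ji}\,q^{-j}+q^{-d}U_i.$$

These numbers are independent and uniform on $[0,1)$. Generate the corridor and choose $i_0\in[N]$ uniformly. Set $w_{i_0}=(\tilde w_{i_0}+W)\bmod1$, and $w_i=\tilde w_i$ for $i\ne i_0$. The vector $w$ is uniform and independent of both $i_0$ and the corridor. Its digits can be generated on demand.

Run the algorithm and take the used path $z$ of largest toll. With probability $1/\mathrm{poly}(N)$, it satisfies (5). It then has at least $W-1\ge\beta N/2$ ones, so $z_{i_0}=1$ with conditional probability at least $\beta/2$. In that case, $\langle\tilde w,z\rangle$ equals an integer plus some $\xi$ with $|\xi|\le q^{-d}$.

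For $j\in[d]$, we have $q^j\tilde w_i\equiv A_{ji}+r_{ji}\pmod q$ with $r_{ji}\in[0,1)$. Multiplying by $z_i$ and summing gives

$$(Az)_j+e_j\equiv0\pmod q,\qquad e_j=\sum_ir_{ji}z_i-q^j\xi.$$

Each $e_j$ is therefore an integer with $|e_j|\le N+1$, and it can be read from $Az\bmod q$. The vector $(z,e)$ is nonzero, has norm at most $\nu=2N\sqrt d$, and satisfies $A_1z+A_2e\equiv0\pmod q$. Fact 2 applies and gives the approximation factor $\tilde O(Nd)$. □

## 5 Conclusion

Random tolls remove the hardness of best responses to fixed costs, but the equilibrium restores it by making the costs depend on the tolls. On general networks, and under randomized ETH, no algorithm or representation of the strategy sets avoids a polynomial dependence on $1/\epsilon$. On corridors, the loads are easy to approximate, and the difficulty lies in assigning players to paths.

Two questions remain open. Our hardness result for a single population with all data random rests on lattice problems, and we do not know whether NP-hardness survives when the budgets and costs are also perturbed. The exact accuracy reachable in polynomial time on corridors is also unknown. Theorem 3 identifies it with the corresponding threshold for random subset sum.

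## Appendix: Construction of Ladders

*Proof of Lemma 2.* Let $\ell=\lfloor(\log_2m)/5\rfloor$ and $J=\ell^2$. The set $G_1$ contains $2(J+1)$ disjoint blocks of $16^\ell\le m^{4/5}$ tolls. We obtain one ladder number from each block.

A *round with parameter* $h\in\{1,\dots,\ell\}$ starts with $K\ge8\cdot2^\ell$ independent numbers, uniform on some interval $[0,s]$. They are signed sums of tolls with disjoint supports. Cut $[0,s]$ into $2^{h-1}$ equal bins, and pair the numbers within each bin in order of index. This gives at least $(K-2^\ell)/2\ge7K/16$ pairs.

Condition on the bin of every number. The absolute differences of the pairs, divided by the bin width, are independent with density $2(1-t)$ on $[0,1]$. Discard a difference if $t>1/2$, and otherwise keep it with probability $1/(2(1-t))$. Each pair survives with probability $1/2$. The surviving differences are independent and uniform on $[0,2^{-h}s]$, and they are again signed sums with disjoint supports. At least $K/8$ survive, except with probability $\exp(-\Omega(2^\ell))$.

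Every $j\le\ell^2$ is a sum of at most $\ell$ parameters. Starting from $16^\ell$ tolls, the corresponding rounds all have enough input. They leave at least $2^\ell$ independent numbers, uniform on $[0,2^{-j}\tau]$. One of these lies in the upper half of the interval, except with probability $2^{-2^\ell}$. A union bound over the $O(\ell^3)$ rounds and selections completes the proof. □

**Finite Precision.** The construction makes polynomially many comparisons, each involving a random quantity of density at most $N^{O(\log N)}$. With probability $1-o(1)$, rounding the tolls up to $N$ binary digits changes none of them, so the same ladders are found and remain valid. We run the rest of the algorithm of Theorem 1(b) on the rounded tolls. Each iteration in Lemma 3 multiplies the common denominator by at most $320$, so all numbers have polynomial length. The output paths are feasible for the true tolls. A truly feasible path exceeds $W$ by at most $N2^{-N}$ in the rounded tolls, which by (1) adds at most $\lambda N2^{-N}$ to $\epsilon$.

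## References

Ajtai, M. 1996. Generating hard instances of lattice problems. In *STOC*, 99–108.

Beier, R., and Vöcking, B. 2004. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69(3):306–329.

Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4):855–881.

Beier, R.; Röglin, H.; and Vöcking, B. 2007. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *IPCO*, 53–67.

Cui, B.; Li, H.; and Miao, X. 2026. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

Gentry, C.; Peikert, C.; and Vaikuntanathan, V. 2008. Trapdoors for hard lattices and new cryptographic constructions. In *STOC*, 197–206.

Giannakopoulos, Y. 2023. A smoothed FPTAS for equilibria in congestion games. arXiv:2306.10600.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

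Hassin, R. 1992. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17(1):36–42.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4):512–530.

Jahn, O.; Möhring, R. H.; Schulz, A. S.; and Stier-Moses, N. E. 2005. System-optimal routing of traffic flows with user constraints in networks with congestion. *Oper. Res.* 53(4):600–616.

Karmarkar, N., and Karp, R. M. 1982. The differencing method of set partitioning. Technical Report UCB/CSD 82/113, UC Berkeley.

Klimm, M., and Warode, P. 2018. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354.

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12(1):51–62.

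Madow, W. G. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20(3):333–354.

Nakamura, K.; Sakaue, S.; and Yasuda, N. 2020. Practical Frank–Wolfe method with decision diagrams for computing Wardrop equilibrium of combinatorial congestion games. In *AAAI*.

Pensia, A.; Rajput, S.; Nagle, A.; Vishwakarma, H.; and Papailiopoulos, D. 2020. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In *NeurIPS*.

Vafa, N., and Vaikuntanathan, V. 2025. Symmetric perceptrons, number partitioning and lattices. In *STOC*.
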